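# The Exponential Loss and Slow Conditional Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky, Dudík, and Schapire (2015) showed that convex risk minimization selects a unique conditional probability model. They also showed that empirical risk minimization approaches this model at a rate of nearly $n^{-1/2}$, provided the hypothesis set is finite and the constants may depend on the distribution. This paper proves that, for the exponential loss, neither proviso can be removed by any estimator, and finds the rates that hold instead.

First, for every finite hypothesis set on a finite domain, the minimax rate is $\Theta(n^{-\alpha})$ for an explicit geometric exponent $\alpha$, and unregularized risk minimization attains it. For decision stumps on a $k\times k$ grid, $\alpha=1/(2k-1)$. With a third feature, constant accuracy requires $2^{2^{\Theta(k)}}$ examples. Second, for stumps on two integer features with geometric tails, the rate is $\exp(-\Theta(\sqrt{\ln n}))$, even at a fixed distribution. The logistic loss retains the rate $n^{-1/2}$ in both settings, up to a logarithm in the second.

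## 1. Introduction

Logistic regression and boosting produce scores, which a link function turns into probabilities. Telgarsky, Dudík, and Schapire (2015), henceforth TDS, identified the limit of these probabilities. Each distribution $\mu$ has a model $\bar\eta_\mu$ which every risk-minimizing sequence approaches in $L_1(\mu)$, whether or not a minimizer exists.

TDS also proved that, with finitely many hypotheses, minimizing the unregularized risk on $n$ examples comes within $O(\sqrt{\ln(n)/n})$ of $\bar\eta_\mu$. This bound has the same form for the logistic and exponential losses, and its constants depend on $\mu$. The present paper asks how far it can be strengthened.

**(Q1)** Suppose the hypotheses take finitely many values, as weak classifiers do, so that the domain is effectively finite. Then $\mu$ itself can be learned in total variation at the rate $n^{-1/2}$, uniformly over $\mu$. Is the same true of $\bar\eta_\mu$?

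**(Q2)** Suppose the constants may depend on $\mu$, but there are infinitely many hypotheses. To rule out ordinary overfitting, let the inputs be discrete with light tails, so that $\mu$ is again learnable at the rate $n^{-1/2}$. Does the bound survive?

For the logistic loss both answers are yes, up to a logarithm. For the exponential loss both are no, whichever estimator is used.

**Main results.** Let $\mathcal X$ be countable, and set $\mathcal Z:=\mathcal X\times\{-1,+1\}$. Let $\mathcal H$ be a set of hypotheses $h:\mathcal X\to[-1,1]$ with no common zero. To each example $z=(x,y)$ associate the vector $a_z:=(-yh(x))_{h\in\mathcal H}$. An absolutely summable weighting $w$ of $\mathcal H$ has risk and probability model
$$
\mathcal R(w;\mu):=\sum_z\mu_z\,\ell(a_z\cdot w),\qquad \eta_w(z):=\phi(-a_z\cdot w),\qquad\text{where }\ \phi(r):=\frac{\ell'(r)}{\ell'(r)+\ell'(-r)} .
$$
The losses are those in the main theorems of TDS. In particular they are increasing and twice continuously differentiable, with $\ell''>0$ and $\inf\ell=0$. They include the logistic loss $\ln(1+e^r)$ and the exponential loss $e^r$. Write $\mathcal E(w;\mu)$ for the excess risk, $\hat\mu$ for the empirical measure of $n$ independent examples, and $\|f\|_\mu:=\sum_z\mu_z|f(z)|$.

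Given a family $\mathcal P$ of distributions (all distributions, unless stated otherwise), lower bounds will concern the minimax error over all estimators $\hat\eta$:
$$
\mathsf M_n:=\inf_{\hat\eta}\sup_{\mu\in\mathcal P}\mathbb E\|\hat\eta-\bar\eta_\mu\|_\mu .
$$
Upper bounds will concern
$$
\mathsf U_n:=\sup_{\mu\in\mathcal P}\mathbb E\Delta_n,\qquad\text{where }\ \Delta_n:=\|\hat\mu-\mu\|_1+\|\bar\eta_{\hat\mu}-\bar\eta_\mu\|_{\hat\mu}.
$$
Every model $\eta$ satisfies $\|\eta-\bar\eta_\mu\|_\mu\le\|\eta-\bar\eta_{\hat\mu}\|_{\hat\mu}+\Delta_n$. Hence $\mathsf U_n$ bounds the error of empirical risk minimization, and $\mathsf M_n\le\mathsf U_n$. For the two losses above, Lemma 6 puts this in the norm-free form used by TDS:
$$
\|\eta_w-\bar\eta_\mu\|_\mu\le\sqrt{2\mathcal E(w;\hat\mu)}+\Delta_n\qquad\text{for all }w\text{ simultaneously.}
$$

For (Q1), let $\mathcal X$ and $\mathcal H$ be finite, and set $N:=|\mathcal Z|$. A *dependency* is a vector $g\in\mathbb R^{\mathcal Z}$ with $\sum_zg_za_z=0$. A *circuit* is a nonzero dependency of minimal support. The *imbalance* is
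$$
\kappa:=\max\{\|g\|_1/|g_z| : g\text{ a circuit},\ g_z\ne0\}\ \ge 2 .
$$
Call a nonempty set $S\subseteq\mathcal Z$ a *core* if it is the support of a nonnegative dependency, and any two of its points lie in a common circuit supported within $S$. In the language of TDS, cores are the connected difficult sets. Define
$$
\alpha:=\min\left\{\frac12,\ \ \min_{\text{cores }S}\ \ \min_{u:\ a_z\cdot u\ge-1\ \forall z\in S}\ \frac{1+\min_{z\in S}|a_z\cdot u|}{1+\max_{z\in S}a_z\cdot u}\right\}.\tag{1}
$$

**Theorem 1.** *Let $\ell=\exp$, and let finite $\mathcal X$ and $\mathcal H$ be given. There is $c>0$, depending only on $\mathcal H$, such that for all $n\ge1$,*
$$
c\,n^{-\alpha}\ \le\ \mathsf M_n\ \le\ \mathsf U_n\ \le\ 4(N\kappa)^4\,n^{-\alpha}.
$$
*Moreover, $1/\kappa\le\alpha\le2/\kappa$ and $\mathsf M_n\ge(2n)^{-2/\kappa}/16$.*

The exponent is small for standard boosting classes. *Stumps* are the hypotheses $x\mapsto\operatorname{sign}(x_i-\theta)$. Let $[k]:=\{1,\dots,k\}$, and let $n_\star$ be the least $n$ with $\mathsf M_n\le1/32$.

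**Corollary 2.** *Let $\ell=\exp$.*

1. *For stumps on $[k]\times[k']$ with $2\le k\le k'$, the exponent is $\alpha=1/(2k-1)$ if $k=k'$, and $\alpha=1/(2k)$ otherwise.*
2. *For stumps on $[k]^3$, $\alpha=2^{-\Theta(k)}$ and $n_\star=2^{2^{\Theta(k)}}$.*
3. *For the coordinates of $\{-1,+1\}^d$, both $1/\alpha$ and $\ln n_\star$ are $d^{(1/2+o(1))d}$.*

In the second case the model has only $3k-2$ parameters, and $O(k^3)$ examples suffice to learn the entire distribution to constant accuracy.

For (Q2), let $\mathcal H$ be all stumps on $\mathcal X=\{1,2,\dots\}^2$. Given $\gamma>0$, let $\mathcal P_\gamma$ consist of the distributions with $\Pr[\max(x_1,x_2)>j]\le e^{-\gamma j}$ for all integers $j\ge0$.

**Theorem 3.** *Take $\mathcal P=\mathcal P_\gamma$. There are $c,C>0$, depending only on $\gamma$, such that the following hold.*

1. *For the logistic loss and $n\ge3$, $\ \mathsf U_n\le C\ln(n)/\sqrt n$.*
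2. *For the exponential loss and $n\ge3$,*
$$c\,e^{-\sqrt{\gamma\ln n}}\le\mathsf M_n\le\mathsf U_n\le C(\ln n)^4e^{-\sqrt{\gamma\ln n}}.$$
3. *For the exponential loss and any estimators $(\hat\eta_n)_{n\geq 1}$, there is a single $\mu\in\mathcal P_\gamma$ with $\mathbb E\|\hat\eta_n-\bar\eta_\mu\|_\mu\ge c\,e^{-\sqrt{\gamma\ln n}}/\ln n$ for infinitely many $n$.*

The last part excludes every polynomial rate, even with constants depending on $\mu$. The constants in Theorem 1 and the logarithmic factors in Theorem 3 are not claimed to be optimal.

**Illustrative example.** Take stumps on $\{0,1\}^2$, so that a score $F$ is constrained only by $F(1,0)+F(0,1)=F(0,0)+F(1,1)$. Given a small $\lambda>0$ and $s\in[0,1]$, consider the following unnormalized distribution.

| input | $(1,0)$ | $(0,1)$ | $(0,0)$ | $(1,1)$ |
|---|---|---|---|---|
| label | $+1$ | $+1$ | $-1$ | $-1$ |
| mass | $1$ | $1$ | $\lambda$ | $s\lambda^3$ |

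The four terms of the exponential risk have product $s\lambda^4$ for every $F$, so at the optimum each equals $s^{1/4}\lambda$. The optimal model therefore gives the label $+1$ probability $\sqrt s/(1+\sqrt s)$ at $(0,0)$. This is $1/2$ when $s=1$ and $0$ when $s=0$.

Distinguishing these cases takes order $\lambda^{-3}$ examples, and confusing them costs order $\lambda$. Thus two binary features already force the rate $n^{-1/3}$. This does not contradict TDS, whose constants diverge as $\lambda\to0$.

**Other losses and earlier work.** In the example, a rare mistake carries far more weight than mass. The next result determines which losses allow this to spoil the rate. Its Lipschitz hypothesis holds with $L=1$ for both the logistic and exponential losses.

**Theorem 4.** *Let a loss satisfy $|\phi(r)-\phi(s)|\le L|\ell'(r)-\ell'(s)|$ for all $r,s$. The following are equivalent.*

1. *$\mathsf U_n=O(n^{-1/2})$ for every finite $\mathcal X$ and $\mathcal H$.*
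2. *$\mathsf M_n=O(n^{-1/2})$ for stumps on $[k]^2$, for every $k$.*
3. *$\sup_{t\ge0}\ell'(-t)\,\ell'(Kt)<\infty$ for every $K\ge1$.*

*For the logistic loss, $\mathsf U_n\le(\kappa+2)\sqrt{N/n}$.*

The closest earlier lower bound is due to Hazan, Koren, and Levy (2014), who also exploit rare, badly misclassified points. It concerns the excess logistic risk of predictors in a norm ball, applies for $n$ at most exponential in the radius, and can be circumvented by improper prediction (Foster et al., 2018). The bounds here concern the unconstrained limit $\bar\eta_\mu$, and hold for all estimators and arbitrarily large $n$. The guarantees of Zhang (2004) and Mey and Loog (2019) have a different target, the true conditional probability.

The geometric ingredients have a history in optimization. The quantity $\kappa$ is an $\ell_1$ variant of the circuit imbalance surveyed by Ekbatani, Natura, and Végh (2021). Related condition numbers control the norms of near-minimizers of exponential objectives (Mukherjee, Rudin, and Schapire, 2011; Straszak and Vishnoi, 2019; Bürgisser et al., 2020). Franks and Reichenbach (2021) showed that such norms jump from polynomial to exponential between two-way and three-way arrays, which parallels the first two parts of Corollary 2. The third part uses the matrices of Alon and Vũ (1997). These works do not treat statistical rates, and the exponent (1) appears to be new.

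**Outline.** Section 2 uses duality to relate $\bar\eta_\mu$ to circuits. Section 3 outlines the proofs of Theorems 1 and 3. The appendices give complete proofs.

**Basic notation.** A vector $g$ *conforms* to $f$ if $g_zf_z>0$ whenever $g_z\ne0$. Three elementary facts will be used for finite $\mathcal Z$.

- Every dependency $f$ is a sum of at most $N$ circuits conforming to it (Ekbatani et al., 2021, Lemma 2.1). Each summand $g$ then has $|g|\le|f|$ coordinatewise.
- Within a fixed set, lying in a common circuit is a transitive relation (Oxley, 2011, Section 4.1).
- Flipping labels turns any circuit into a nonnegative circuit with the same magnitudes, since $a_{(x,-y)}=-a_{(x,y)}$.

For infinite $\mathcal Z$, dependencies are required to be absolutely summable. Lastly, $\mathbb E|\hat\mu_z-\mu_z|\le\min\{2\mu_z,\sqrt{\mu_z/n}\}$ for every $z$.

## 2. Duality: From the optimal model to circuits

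The starting point is the following result of TDS, stated for countable $\mathcal Z$. Here $\ell^*$ is the convex conjugate of $\ell$, which is strictly convex on its domain.

**Theorem 5 (TDS, Sections 1 and 2).** *For every distribution $\mu$,*
$$
\inf_w\mathcal R(w;\mu)=\max\Big\{-\sum_z\mu_z\ell^*(q_z)\ :\ q\in\mathcal Q,\ (\mu_zq_z)_z\text{ is a dependency}\Big\},
$$
*where $\mathcal Q$ is an Orlicz space, contained in $L_1(\mu)$ and containing the bounded functions. The maximizer $\bar q$ is nonnegative and unique $\mu$-a.e. Furthermore, $\mathcal E(w_i;\mu)\to0$ implies $\|\eta_{w_i}-\bar\eta_\mu\|_\mu\to0$.*

Call $p_z:=\mu_z\bar q_z$ the *dual weights* of $\mu$. Their support is the difficult set. Define $\Phi$ by $\Phi(\ell'(r))=\phi(-r)$, extended continuously to the endpoints of the range of $\ell'$, so that $\Phi(0)=1$. The logistic loss has $\Phi(q)=1-q$, and the exponential loss has $\Phi(q)=1/(1+q^2)$. The next lemma records routine consequences of duality.

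**Lemma 6.** *Let a distribution $\mu$ be given.*

1. *$\bar\eta_\mu(z)=\Phi(\bar q_z)$ whenever $\mu_z>0$.*
2. *For the logistic and exponential losses, $\|\eta_w-\bar\eta_\mu\|_\mu\le\sqrt{2\mathcal E(w;\mu)}$ for all $w$.*
3. *If $\ell'$ is unbounded, every finitely supported dependency $g$ within the difficult set has $\sum_zg_z(\ell')^{-1}(\bar q_z)=0$.*

### 2.1 Warm-up: A single circuit

All lower bounds use Le Cam's two-point method, in the following form.

**Lemma 7.** *Suppose $\mu,\nu\in\mathcal P$ have $\mathrm{TV}(\mu^n,\nu^n)\le1/2$, as happens when $\mathrm{TV}(\mu,\nu)\le1/(2n)$. At each common atom $z$, every estimator satisfies*
$$
\mathbb E_\mu|\hat\eta(z)-\bar\eta_\mu(z)|+\mathbb E_\nu|\hat\eta(z)-\bar\eta_\nu(z)|\ge\tfrac12|\bar\eta_\mu(z)-\bar\eta_\nu(z)| .
$$
*Consequently, $\mathsf M_n\ge\frac14\sum_z\min\{\mu_z,\nu_z\}\,|\bar\eta_\mu(z)-\bar\eta_\nu(z)|$.*

Deleting one point from a nonnegative circuit makes the remaining points separable. This gives the general form of the illustrative example.

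**Lemma 8.** *Let $g$ be a nonnegative circuit on $z_0,\dots,z_m$, and let reals $r_j$ satisfy $\sum_jg_jr_j=0$. Let $\mu$ give $z_j$ a mass $\mu_j$ proportional to $g_j/\ell'(r_j)$. If $\mu_0\le1/(2n)$, then $\mathsf M_n\ge\frac14\sum_{j\ge1}\mu_j\phi(r_j)$.*

Taking $r=0$ on a most imbalanced circuit shows that $\mathsf M_n\ge1/16$ for $n\le\kappa/2$, for every loss. The hypothesis $h(x)=x$ has imbalance $K+1$ on $\{1/K,1\}$, so on $\{1,\frac12,\frac13,\dots\}$ it admits no uniform rate at all. This is why (Q1) is posed for finite domains.

### 2.2 General case

When the distribution changes, the dual weights move along circuits. The next lemma shows that each such circuit contains a point whose movement is bounded in terms of its own change of mass. It adapts the ripple argument for network flows of Granot and Veinott (1985).

**Lemma 9.** *Let $\mu$ and $\nu\ll\mu$ have dual optima $q,q'$ and dual weights $p,p'$, and set $e_z:=q_z|\mu_z-\nu_z|$. Every nonzero, finitely supported dependency conforming to $p-p'$ has a point $z$ in its support, called a witness, with $|p_z-p'_z|\le e_z$. Moreover, if $\Phi$ is $L$-Lipschitz, then every $z$ satisfies*
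$$
\nu_z|\bar\eta_\mu(z)-\bar\eta_\nu(z)|\le L\,(|p_z-p'_z|+e_z).\tag{2}
$$

Lemmas 8 and 9 drive the proof of Theorem 4. The exact exponent needs more, since the rare point and the point where the error appears need not share a nonnegative circuit.

## 3. Lower and upper bounds via connected difficult sets

### 3.1 Proof outline for Theorem 1

Fix a core $S$, a dependency $p$ that is positive exactly on $S$, and a vector $u$ feasible in (1). For large $T$, consider the masses
$$
m_j:=p_j\,e^{-T(1+a_j\cdot u)},\qquad j\in S.\tag{3}
$$
Feasibility keeps them bounded. The risk at $Tu+v$ is $e^{-T}\sum_jp_je^{a_j\cdot v}$, so $Tu$ is optimal and every point has dual weight of order $e^{-T}$, however rare it is.

The rarest point $z$ has mass of order $e^{-T(1+\max_S a_j\cdot u)}$. A constant change of score at the point $i$ nearest the decision boundary costs order $e^{-T(1+\min_S|a_j\cdot u|)}$. Setting the first quantity to $1/n$ gives the ratio in (1).

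It must still be shown that changing the mass of $z$ moves the score at $i$. Influences along different circuits can cancel, and $p$ cannot be perturbed freely because it must remain a dependency.

**Lemma 10.** *Let $i\ne z$ belong to a core $S$. There is a dependency $p$, positive on $S$ and zero elsewhere, such that $a_i^\top\Gamma(p)^{-1}a_z\ne0$. Here $\Gamma(p):=\sum_jp_ja_ja_j^\top$ acts on $\operatorname{span}\{a_j:j\in S\}$.*

The upper bound reverses this reasoning. If a change of mass at $z$ moves the dual weight at $i$ by $\lambda$, then $i$ and $z$ lie in a core whose dual weights are all at least of order $\lambda$. After rescaling, the minimizer is feasible in (1) for that core. The result is a Hölder estimate valid on the whole simplex.

**Lemma 11.** *In the setting of Theorem 1, all distributions $\mu,\nu$ satisfy*
$$
\sum_i|\mu_i\bar\eta_\mu(i)-\nu_i\bar\eta_\nu(i)|\le3N^3\kappa^4\sum_z|\mu_z^\alpha-\nu_z^\alpha| .
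$$

### 3.2 Proof outline for Theorem 3

Stumps on two features have a graphical description. Make one vertex for each row (value of $x_1$) and one for each column (value of $x_2$). Regard $(x,+1)$ as an edge from row $x_1$ to column $x_2$, and $(x,-1)$ as the reverse edge.

A score has the form $f(x_1)-f'(x_2)$. It thus assigns a potential to each vertex, and $a_z\cdot w$ is the increase in potential along $z$. Every row or column indicator is a finite combination of stumps, so dependencies are exactly the summable circulations. Circuits are cycles, with entries of equal magnitude.

By Lemma 9, the upper bounds reduce to controlling the dual weight of rare sets. For the logistic loss, weight is at most mass. For the exponential loss, the weight on a directed cycle is a geometric mean of masses, and a long cycle must reach far into the tail.

**Lemma 12.** *For $\ell=\exp$, $\mu\in\mathcal P_\gamma$, and every $E\subseteq\mathcal Z$, the dual weights satisfy $\sum_{z\in E}p_z\le\rho(\mu(E))$, where*
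$$
\rho(t):=\sum_{k\ge1}2k\,e^{-\gamma(k-1)/2}\,t^{1/(2k)} .
$$

At $t=1/n$, the dominant cycles have $k\approx\sqrt{\ln(n)/\gamma}$. One cycle of this length gives the matching lower bound. Infinitely many disjoint cycles give the lower bound at a fixed distribution.

## References

- N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79, 1997.
- P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.
- L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.
- D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.
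- C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. arXiv:2102.06652, 2021.
- F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.*, 10, 1985.
- E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. In *COLT*, 2014.
- A. Mey and M. Loog. Consistency and finite sample behavior of binary class probability estimation. arXiv:1908.11823, 2019.
- I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. In *COLT*, 2011.
- J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011.
- D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. In *COLT*, 2019.
- M. Telgarsky, M. Dudík, and R. Schapire. Convex risk minimization and conditional probability estimation. In *COLT*, 2015. arXiv:1506.04513.
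- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 32, 2004.

## Appendix A. Proofs from Section 2

**Proof of Lemma 6.** Set $r_z:=a_z\cdot w$. Since $\sum_zp_zr_z=0$, Theorem 5 gives
$$
\mathcal E(w;\mu)=\sum_z\mu_zD_z,\qquad\text{where }\ D_z:=\ell(r_z)+\ell^*(\bar q_z)-\bar q_zr_z\ge0 .
$$

1. Along a minimizing sequence, $D_z\to0$ at every atom. Thus $r_z$ asymptotically minimizes the strictly convex function $r\mapsto\ell(r)-\bar q_zr$, which forces $\ell'(r_z)\to\bar q_z$. Hence $\eta_w(z)=\Phi(\ell'(r_z))\to\Phi(\bar q_z)$.

2. Put $q:=\ell'(r_z)$. For the logistic loss, $D_z$ is a binary relative entropy, so $D_z\ge2(\bar q_z-q)^2$. For the exponential loss,
$$D_z=\bar q_z\ln(\bar q_z/q)-\bar q_z+q\ge(\sqrt{\bar q_z}-\sqrt q)^2,$$
and $s\mapsto1/(1+s^4)$ is $\sqrt2$-Lipschitz. In both cases $|\Phi(\bar q_z)-\Phi(q)|^2\le2D_z$, and Cauchy–Schwarz gives the claim.

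3. The points $\bar q\pm\varepsilon g/\mu$ are dual feasible. Differentiate the dual objective at $\varepsilon=0$, using $(\ell^*)'=(\ell')^{-1}$ on $(0,\infty)$. ∎

**Proof of Lemma 7.** For every sample, the two errors sum to at least $|\bar\eta_\mu(z)-\bar\eta_\nu(z)|$. Integrate against $\min\{\mu^n,\nu^n\}$, which has mass at least $1/2$. For the second claim, multiply by $\min\{\mu_z,\nu_z\}$, sum over $z$, and bound the larger of the two expected errors below by their average. ∎

**Proof of Lemma 8.** The vectors $a_{z_1},\dots,a_{z_m}$ are independent. So some $w$ has $a_{z_j}\cdot w=r_j$ for all $j\ge1$, and then also for $j=0$. The gradient of the risk at $w$ is proportional to $\sum_jg_ja_{z_j}=0$. Hence $\bar\eta_\mu(z_j)=1-\phi(r_j)$.

Let $\nu$ be $\mu$ conditioned on avoiding $z_0$. Its support carries no nonzero dependency, so $\bar\eta_\nu=\Phi(0)=1$ there. Since $\mathrm{TV}(\mu,\nu)=\mu_0$ and $\nu_j\ge\mu_j$ for $j\ge1$, Lemma 7 gives the result. ∎

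**Proof of Lemma 9.** The identity
$$
\nu_z(q_z-q'_z)=(p_z-p'_z)-q_z(\mu_z-\nu_z)
$$
and Lemma 6 give (2).

Suppose a dependency $g$ as in the statement has no witness. At each $z$ in its support, the identity shows that $\nu_z>0$, and that $q_z-q'_z$ is nonzero with the sign of $g_z$.

Replace $q$ by $q-\varepsilon g/\mu$ and $q'$ by $q'+\varepsilon g/\nu$. Both remain feasible. For small $\varepsilon>0$, the values $q_z$ and $q'_z$ move toward each other across disjoint intervals. The change in $\mu_z\ell^*(q_z)+\nu_z\ell^*(q'_z)$ is $\varepsilon|g_z|(s_--s_+)$, where $s_-$ and $s_+$ are the chord slopes of $\ell^*$ over the lower and upper intervals. By strict convexity, $s_-<s_+$. The sum of the two dual objectives therefore increases, a contradiction. ∎

## Appendix B. Proofs from Section 3.1

**Proof of Lemma 10.** Identify the span isometrically with $\mathbb R^D$. Applying the Cauchy–Binet formula to $\det(\Gamma(p)+t\,a_za_i^\top)$ and extracting the coefficient of $t$ gives
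$$
Q(p):=a_i^\top\operatorname{adj}(\Gamma(p))\,a_z=\sum_F\det(a_i,a_F)\det(a_z,a_F)\prod_{j\in F}p_j .
$$
Here $F$ ranges over the subsets of $S\setminus\{i,z\}$ of size $D-1$, and $a_F$ lists the corresponding vectors.

The positive dependencies form a nonempty open subset of the linear space of all dependencies on $S$. It therefore suffices to show that the polynomial $Q$ is not identically zero on this space, where negative entries are allowed.

Let $g$ be a circuit whose support $C\subseteq S$ contains $i$ and $z$, and let $p^0$ be a positive dependency on $S$. In $Q(g+\varepsilon p^0)$, the term indexed by $F$ is divisible by $\varepsilon^{|F\setminus C|}$. Now $|F\setminus C|\ge D+1-|C|$, with equality exactly when $F\supseteq C\setminus\{i,z\}$. For such $F$, the circuit relation gives $\det(a_z,a_F)=-(g_i/g_z)\det(a_i,a_F)$. The coefficient of $\varepsilon^{D+1-|C|}$ is thus
$$
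-\frac{g_i}{g_z}\Big(\prod_{j\in C\setminus\{i,z\}}g_j\Big)\sum_{F\supseteq C\setminus\{i,z\}}\det(a_i,a_F)^2\prod_{j\in F\setminus C}p^0_j .
$$
Every summand is nonnegative. At least one is positive, because the independent set $C\setminus\{z\}$ extends to a basis within $S$, and this basis cannot contain $z$. ∎

**Proof of Lemma 11.** First consider strictly positive masses $m$ on $\mathcal Z$. Both labels are present at each input, so the risk has a unique minimizer $w$ in $\operatorname{span}\{a_j\}$. By the implicit function theorem, $w$ is smooth in $m$. Put
$$
r_j:=a_j\cdot w,\qquad q_j:=e^{r_j},\qquad p_j:=m_jq_j .
$$
Fix $z$, and let a dot denote the derivative with respect to $\ln m_z$, evaluated at a probability vector $m$. There $\sum_jp_j\le\mathcal R(0;m)=1$. Both $p$ and $\dot p$ are dependencies, and
$$
\dot p_j=p_j(\dot r_j+\mathbf 1[j=z]).\tag{4}
$$
The main step is to show that every $i$ satisfies
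$$
e^{-|r_i|}\,|\dot p_i|\le N^2\kappa^3m_z^\alpha.\tag{5}
$$
We may assume $\dot p_i\ne0$.

*A circuit through $i$ and $z$.* Decompose $\dot p$ into conforming circuits, and choose one, $g$, with $|g_i|\ge|\dot p_i|/N$. Its support $C$ has at least two points. By (4), $g_j\dot r_j>0$ for all $j\in C\setminus\{z\}$. But $\sum_jg_j\dot r_j=0$, so $z\in C$ and $g_z\dot r_z<0$. Since $g_z$ has the sign of $\dot r_z+1$, it follows that $-1<\dot r_z<0$.

For $j\in C\setminus\{z\}$ this gives $|g_j\dot r_j|\le|g_z|\le\kappa|g_j|$, so $|\dot r_j|\le\kappa$. By (4), $|g_j|\le|\dot p_j|\le\kappa p_j$ for all $j\in C$, including $z$. Consequently,
$$
p_j\ge\frac{|g_i|}{\kappa^2}\ge\frac{|\dot p_i|}{N\kappa^2}\qquad\text{for all }j\in C .
$$

*Enlarging it to a core.* Decompose $p$ into at most $N$ nonnegative circuits. For each $j\in C$, choose one whose entry at $j$ is at least $p_j/N$. All its nonzero entries are then at least $p_j/(N\kappa)$.

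Let $S$ be the union of the chosen supports. It is the support of a nonnegative dependency. It also contains $C$, which meets every chosen circuit, so $S$ is a core. Throughout $S$,
$$
p_j\ge\lambda:=\frac{|\dot p_i|}{N^2\kappa^3},\qquad\text{and}\qquad 0<\lambda\le\frac1{N\kappa}<1 .
$$

*Applying the definition of $\alpha$.* Set $T:=\ln(1/\lambda)$. On $S$ we have $r_j=\ln(p_j/m_j)\ge-T+\ln(1/m_j)\ge-T$. Thus $u=w/T$ is feasible in (1), and
$$
T+|r_i|\ \ge\ \alpha(T+r_z)\ \ge\ \alpha\ln(1/m_z).
$$
This is (5).

*Integration.* Let $G_i:=m_i/(1+q_i^2)$, which equals $m_i\bar\eta_m(i)$. By (4),
$$
\dot G_i=\mathbf 1[i=z]\,m_z\Big(\frac1{1+q_z^2}+\frac{2q_z^2}{(1+q_z^2)^2}\Big)-\frac{2q_i}{(1+q_i^2)^2}\,\dot p_i .
$$
Since $q_i/(1+q_i^2)^2\le e^{-|r_i|}$, inequality (5) gives
$$\sum_i|\dot G_i|\le2m_z+2N^3\kappa^3m_z^\alpha\le3N^3\kappa^3m_z^\alpha .$$
Equivalently, $\sum_i|\partial G_i/\partial m_z|\le3N^3\kappa^3m_z^{\alpha-1}$. Integrating along the segment between strictly positive $\mu$ and $\nu$ proves the claim with the constant $3N^3\kappa^3/\alpha$. This is at most $3N^3\kappa^4$ by the first step of the next proof, which does not use this lemma.

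For general $\mu$, let $\mu^\varepsilon$ be its mixture with the uniform distribution, the latter having weight $\varepsilon$. Let $w_\varepsilon$ be the corresponding minimizer. For every $v$,
$$
(1-\varepsilon)\mathcal R(w_\varepsilon;\mu)\le\mathcal R(w_\varepsilon;\mu^\varepsilon)\le\mathcal R(v;\mu^\varepsilon)\to\mathcal R(v;\mu).
$$
Thus $\mathcal E(w_\varepsilon;\mu)\to0$, and Theorem 5 gives $G_i(\mu^\varepsilon)\to\mu_i\bar\eta_\mu(i)$ for all $i$. The same holds for $\nu$, so the inequality passes to the limit. ∎

**Proof of Theorem 1.**

*Bounds on $\alpha$.* Let $(S,u)$ be feasible in (1). Each $z\in S$ lies in a nonnegative circuit $g$ within $S$, so
$$
g_z(1+a_z\cdot u)\le\sum_jg_j(1+a_j\cdot u)=\|g\|_1 .
$$
Hence $1+a_z\cdot u\le\kappa$, and $\alpha\ge1/\kappa$. Also, the vectors $(a_z\cdot u)_{z\in S}$ form a compact set, and each has a nonnegative entry. The minimum in (1) is therefore attained.

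Next take a nonnegative circuit on $z_0,\dots,z_m$ with $\|g\|_1=\kappa g_0$, and choose $u$ with $a_{z_j}\cdot u=-1$ for $j\ge1$. Then $a_{z_0}\cdot u=\kappa-1\geq 1$, which shows $\alpha\le2/\kappa$.

Apply Lemma 8 to this circuit with $r_j=t\,a_{z_j}\cdot u$, where $e^{-\kappa t}=1/(2n)$. Then $\mu_0\le1/(2n)$, so
$$
\mathsf M_n\ge\phi(-t)/8\ge e^{-2t}/16=(2n)^{-2/\kappa}/16 .
$$

*Upper bound.* Since $\alpha\le1/2$, we have $|\hat\mu_z^\alpha-\mu_z^\alpha|\le|\sqrt{\hat\mu_z}-\sqrt{\mu_z}|^{2\alpha}$. When $\mu_z>0$,
$$\mathbb E(\sqrt{\hat\mu_z}-\sqrt{\mu_z})^2\le\operatorname{Var}(\hat\mu_z)/\mu_z\le1/n .$$
By Jensen's inequality, $\mathbb E|\hat\mu_z^\alpha-\mu_z^\alpha|\le n^{-\alpha}$. Moreover,
$$
\Delta_n\le2\|\hat\mu-\mu\|_1+\sum_i|\mu_i\bar\eta_\mu(i)-\hat\mu_i\bar\eta_{\hat\mu}(i)| .
$$
Lemma 11 now gives $\mathbb E\Delta_n\le2\sqrt{N/n}+3(N\kappa)^4n^{-\alpha}\le4(N\kappa)^4n^{-\alpha}$.

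*Lower bound when $\alpha=1/2$.* For a distribution on a single input, $\bar\eta_\mu$ is the true label probability. Apply Lemma 7 with the label probabilities $1/2$ and $1/2+1/(4\sqrt n)$. Its hypothesis holds by Pinsker's inequality.

*Lower bound when $\alpha<1/2$.* Let $(S,u)$ attain (1), and set
$$\tau:=\min_{j\in S}|a_j\cdot u|,\qquad \sigma:=\max_{j\in S}a_j\cdot u .$$
Then $\tau<\sigma$, so scaling $u$ up would decrease the ratio. Hence $\min_Sa_j\cdot u=-1$, and in particular $\tau\le1$.

Choose $z\in S$ with $a_z\cdot u=\sigma$, and $i\in S$ with $|a_i\cdot u|=\tau$. We may assume $a_i\cdot u=-\tau$. Indeed, adding the opposite label of $i$ to $S$ leaves a core, preserves feasibility, and changes neither $\tau$ nor $\sigma$. Note that $i\ne z$.

Take $p$ from Lemma 10, normalized to sum to one, and let $p_{\min}$ be its least entry on $S$. For $\delta\ge0$, let $v(\delta)$ minimize
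$$
\sum_{j\in S}p_je^{a_j\cdot v}+\delta p_ze^{a_z\cdot v}
$$
over $\operatorname{span}\{a_j:j\in S\}$. The minimizer exists because $p$ is a positive dependency. We have $v(0)=0$ and $v'(0)=-p_z\Gamma(p)^{-1}a_z$. So we can fix $\delta\in(0,1]$ with $\theta:=a_i\cdot v(\delta)\ne0$. None of these choices depends on $n$.

Choose $T>0$ with $e^{-T(1+\sigma)}=p_{\min}/(2n)$. Define $m$ by (3), and obtain $m'$ from $m$ by multiplying $m_z$ by $1+\delta$. Both have total mass in $[p_{\min},2]$. Their normalizations $\mu,\nu$ satisfy
$$
\mathrm{TV}(\mu,\nu)\le\frac{m_z}{p_{\min}}\le\frac1{2n},\qquad \min\{\mu_i,\nu_i\}\ge\tfrac12p_ie^{-T(1-\tau)} .
$$
Their risks are minimized at $Tu$ and $Tu+v(\delta)$, respectively. With $\xi:=e^{-2T\tau}\le1$,
$$
|\bar\eta_\mu(i)-\bar\eta_\nu(i)|=\Big|\frac1{1+\xi}-\frac1{1+\xi e^{2\theta}}\Big|\ge\frac{\xi\,|\tanh\theta|}2 .
$$
Lemma 7 yields
$$
\mathsf M_n\ge\frac{p_i|\tanh\theta|}{16}\,e^{-T(1+\tau)}=\frac{p_i|\tanh\theta|}{16}\Big(\frac{p_{\min}}{2n}\Big)^\alpha .\qquad∎
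$$

## Appendix C. Proofs from Section 3.2

Call $\max(x_1,x_2)$ the *index* of the example $(x,y)$.

The proofs use the fact that a summable nonnegative circulation on a countable directed graph is a nonnegative combination of finite directed cycles. To see this, enumerate the cycles, and subtract in turn the largest multiple of each that preserves nonnegativity. The remainder is a summable circulation with acyclic support. If it charged an edge, the set of vertices reachable from the head of that edge would have positive inflow and no outflow, which summability forbids.

Reversing the negative edges gives a conforming decomposition of any signed summable circulation. The coefficient of a cycle will be called its *level*.

**Proof of Lemma 12.** Decompose $p$ into directed cycles $g$ with levels $\lambda_g>0$. Fix $k$, and consider the cycles of length $2k$ that meet $E$. In each, choose an edge $z_0(g)\in E$, and list the remaining edges as $z_1(g),\dots,z_{2k-1}(g)$ in order of nondecreasing index.

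The edges $z_1(g),\dots,z_i(g)$ form a forest, so they touch more than $i$ vertices. Edges of index at most $j$ touch at most $2j$ vertices. Hence $z_i(g)$ has index greater than $\lfloor i/2\rfloor$.

The levels of the cycles through any edge $z$ sum to at most $\mu_z\bar q_z$. Therefore
$$
\sum_g\frac{\lambda_g}{\bar q_{z_0(g)}}\le\mu(E),\qquad \sum_g\frac{\lambda_g}{\bar q_{z_i(g)}}\le e^{-\gamma\lfloor i/2\rfloor}\quad(1\le i<2k).
$$
By Lemma 6, the product of $\bar q$ around each cycle is one. Hölder's inequality and $\sum_{i=1}^{2k-1}\lfloor i/2\rfloor=k(k-1)$ now give
$$
\sum_g\lambda_g=\sum_g\prod_{i=0}^{2k-1}\Big(\frac{\lambda_g}{\bar q_{z_i(g)}}\Big)^{1/(2k)}\le\mu(E)^{1/(2k)}e^{-\gamma(k-1)/2}.
$$
Each of these cycles contributes at most $2k\lambda_g$ to $\sum_{z\in E}p_z$. Summing over $k$ completes the proof. ∎

**Proof of Theorem 3.** Constants below depend only on $\gamma$.

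*Upper bounds.* At most $4j$ examples have index $j$, and their total mass is at most $e^{-\gamma(j-1)}$. Thus $\sum_z\sqrt{\mu_z}\le C$, and $\mathbb E\|\hat\mu-\mu\|_1\le C/\sqrt n$. Let $J:=\lceil\ln(n)/\gamma\rceil$, and let $B$ be the set of examples of index at most $J$. Then $|B|=2J^2$ and $\mu(B^c)\le1/n$.

Apply Lemma 9 with $\nu=\hat\mu$. Decompose $p-p'$ into conforming cycles, and assign each cycle to a witness. The levels assigned to a witness $z$ sum to at most $|p_z-p'_z|\le e_z$. Each cycle has at most $2J$ edges in $B$, so $\sum_{z\in B}|p_z-p'_z|\le2J\sum_ze_z$. By (2) with $L=1$,
$$
\Delta_n\le\|\hat\mu-\mu\|_1+\hat\mu(B^c)+(2J+1)\sum_ze_z .\tag{6}
$$
For the logistic loss, $\bar q\le1$. Then $\sum_ze_z\le\|\hat\mu-\mu\|_1$, and part 1 follows.

For the exponential loss, note that $t^{1/(2k)}\min\{1,(nt)^{-1/2}\}\le n^{-1/(2k)}$ for all $t>0$ and $k\geq 1$. Lemma 12, applied to singletons and to $B^c$, gives
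$$
\mathbb Ee_z\le2p_z\min\{1,(n\mu_z)^{-1/2}\}\le2\rho(1/n),\qquad \sum_{z\notin B}\mathbb Ee_z\le2\sum_{z\notin B}p_z\le2\rho(1/n).
$$
Hence $\sum_z\mathbb Ee_z\le(4J^2+2)\rho(1/n)$.

Put $\Lambda:=\sqrt{\gamma\ln n}$. The quantity $\gamma k/2+\ln(n)/(2k)$ is always at least $\Lambda$, and it is at least $\Lambda+\gamma k/4$ when $k\ge4\Lambda/\gamma$. Therefore $\rho(1/n)\le C\ln(n)\,e^{-\Lambda}$. Substituting into (6) proves the upper bound in part 2.

*A block.* Given $n\ge3$ and an integer offset $b\ge1$, set
$$k:=\lceil\sqrt{\ln(n)/\gamma}\rceil+1,\qquad c_0:=(1-e^{-\gamma})/3 .$$
Let $z_1,\dots,z_{2k-1}$ be the edges of the directed path
$$
\text{row }b+1\to\text{column }b+1\to\text{row }b+2\to\dots\to\text{column }b+k,
$$
and let $z_0$ close it into a directed cycle. For a bit $s\in\{0,1\}$, assign the masses
$$
m_i:=c_0e^{-\gamma(b+i/2)}\quad(1\le i<2k),\qquad m_0:=s\,c_0e^{-\gamma(b+k^2-k/2)} .
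$$
Then $m_0\le1/(3n)$ and $m_{2k-1}\ge c_0e^{-\gamma(b+2)}e^{-\Lambda}$.

Take any collection of blocks on disjoint ranges of rows and columns. At most three of their edges have index $j$, and each has mass at most $c_0e^{-\gamma(j-1)}$. Placing the remaining mass on $((1,1),+1)$ therefore gives a member of $\mathcal P_\gamma$.

A circulation on the support of this distribution is constant on each complete cycle and zero elsewhere. If $s=0$, the dual weights vanish on the block, so $\bar\eta(z_{2k-1})=1$. If $s=1$, their common value $\lambda$ maximizes $\sum_i(\lambda-\lambda\ln(\lambda/m_i))$. It is thus the geometric mean of $m_0,\dots,m_{2k-1}$, which equals $m_{2k-1}$. In this case $\bar q_{z_{2k-1}}=1$ and $\bar\eta(z_{2k-1})=1/2$.

Changing $s$ moves the distribution by at most $1/(3n)$ in total variation. By Lemma 7, with all other blocks held fixed, every estimator using $n$ examples has expected error at least $1/8$ at $z_{2k-1}$, on average over $s$. A single block with $b=1$ proves the lower bound in part 2.

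*A fixed distribution.* This step uses the classical random-bit method (Devroye, Györfi, and Lugosi, 1996, Chapter 7). Construct consecutive blocks with $b_1=1$ and $b_{t+1}=b_t+k_t$, choosing increasing sample sizes $n_t$ with $\ln n_t\ge e^{\gamma b_t}$.

For a sequence of bits $s$, let $Y_t(s)\in[0,1]$ be the expected error of $\hat\eta_{n_t}$ at the edge $z_{2k_t-1}$ of block $t$. With independent fair bits, $\mathbb E_sY_t\ge1/8$ for every $t$. The reverse Fatou lemma gives $\mathbb E_s\limsup_tY_t\ge1/8$. So some $s$ has $Y_t(s)\ge1/9$ infinitely often. The edge in question has mass at least $c_0e^{-2\gamma}e^{-\sqrt{\gamma\ln n_t}}/\ln n_t$, which proves part 3. ∎

## Appendix D. Proof of Corollary 2

*Two features.* Use the graph of Section 3.2. Its longest cycle has length $2k$, so $\kappa=2k$.

Suppose $k=k'$. Let $(S,u)$ be feasible in (1), and let $\tau:=\min_S|a_z\cdot u|$. The edges of $S$ form a strongly connected graph on at most $2k$ vertices. Sort these vertices by potential. Each positive gap between consecutive vertices is crossed downward by an edge of $S$, so it is at most one. The edge attaining $\tau$ spans at least one gap, so some gap is at most $\tau$. Hence $\max_Sa_z\cdot u\le2k-2+\tau$, and the ratio in (1) is at least
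$$
\frac{1+\tau}{2k-1+\tau}\ge\frac1{2k-1}.
$$
Equality holds for a directed cycle of length $2k$ with potential increments $2k-2,\,0,\,-1,\dots,-1$.

Suppose $k<k'$. Take a directed cycle descending through the potentials $2k-1,\dots,1,0$, with rows at the even potentials. Give an unused column the potential $0$. Add an edge into it from the row at potential $0$, and an edge from it to the row at potential $2$. The result is a union of two directed cycles sharing an edge, and so is a core. Its ratio is $1/(2k)$, which matches $\alpha\ge1/\kappa$.

For the remaining parts, Theorem 1 gives
$$
2^{\kappa/2-1}\le n_\star\le\lceil(128(N\kappa)^4)^\kappa\rceil,
$$
so it suffices to estimate $\kappa$. The lower estimates use the following observation. If the feature vector of an input $x_0\notin P$ lies in the span of those of a set $P$, then every score $F$ satisfies
$$
|F(x_0)|\le\kappa\max_{x\in P}|F(x)| .\tag{7}
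$$
Indeed, $x_0$ and a minimal subset of $P$ spanning it support a circuit.

*Three features.* Number the levels $0,\dots,k-1$, with $k\geq 3$. Every additive function $F$ satisfies
$$
F(i+1,0,0)-2F(i,0,0)=F(i+1,i,i)-F(i,i,0)-F(i,0,i).
$$
Let $P$ consist of $(1,0,0)$ and the points on the right side for $1\le i\le k-2$. By induction, $P$ spans $(k-1,0,0)$.

Take $F(x)=f(x_1)-f(x_2)-f(x_3)$, where $f(0)=0$ and $f(i)=2^{i-1}$ for $i\geq 1$. Then $F$ vanishes on $P$ except for $F(1,0,0)=1$, while $F(k-1,0,0)=2^{k-2}$. By (7), $\kappa\ge2^{k-2}$.

Conversely, dependencies are determined by the span of $\mathcal H$, so stumps may be replaced by the $3k$ level indicators. The feature vectors are then integral and have length $\sqrt3$. By Cramer's rule, the entries of a circuit are proportional to subdeterminants, and Hadamard's inequality gives $\kappa\le(3k+1)3^{3k/2}$.

*The cube.* The same argument gives $\kappa\le(d+1)d^{d/2}$. Alon and Vũ (1997) proved that there are invertible $d\times d$ matrices with entries $\pm1$ whose inverse has an entry of magnitude $d^{(1/2+o(1))d}$. Let $P$ be the rows of such a matrix, and let $w$ be the column of the inverse containing that entry. Then $F(x)=w\cdot x$ takes values in $\{0,1\}$ on $P$, while $F(\operatorname{sign}w)=\|w\|_1$. By (7), $\kappa\ge d^{(1/2+o(1))d}$. ∎

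## Appendix E. Proof of Theorem 4

Part 1 implies part 2 because $\mathsf M_n\le\mathsf U_n$.

*Part 2 implies part 3.* Since $\ell'$ is increasing, it suffices to consider $K=2k-2$ with $k\geq 2$. Apply Lemma 8 to a directed cycle of length $2k$, with $r_0=Kt$, $r_1=0$, and all other $r_j=-t$. With $s_t:=\ell'(-t)/\ell'(Kt)$,
$$
\mu_0\le s_t,\qquad \mu_1\ge\frac{\ell'(-t)}{2k\,\ell'(0)} .
$$
As $t\to\infty$, $s_t\to0$. For large $t$, the sample size $n:=\lfloor1/(2s_t)\rfloor$ is at least $1/(4s_t)$, and Lemma 8 gives $\mathsf M_n\ge\mu_1/8$. Hence
$$
n\,\mathsf M_n^2\ge\frac{\ell'(-t)\,\ell'(Kt)}{(32k\,\ell'(0))^2}.
$$
The left side is bounded by part 2, so the right side is bounded as well.

*Part 3 implies part 1.* Apply Lemma 9 with $\nu=\hat\mu$, and decompose $p-p'$ into conforming circuits. A circuit $g$ with witness $z$ has $\|g\|_1\le\kappa|g_z|$, so $\|p-p'\|_1\le\kappa\sum_ze_z$. By (2) and Cauchy–Schwarz,
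$$
\mathbb E\Delta_n\le\sqrt{\frac Nn}\,\Big(1+L(\kappa+1)\Big(\sum_z\mu_z\bar q_z^2\Big)^{1/2}\Big).
$$
If $\ell'$ is bounded, then $\bar q\le\sup\ell'$ and the proof is complete. This case includes the stated bound for the logistic loss.

Otherwise, set $r_j:=(\ell')^{-1}(\bar q_j)$ on the difficult set, and $K:=\kappa-1$. Consider a difficult point $z$. If $r_z\le0$, then $\mu_z\bar q_z^2\le\ell'(0)^2$.

If instead $r_z=Kt>0$, choose a nonnegative circuit $g\le p$ with $g_z\ge p_z/N$. Lemma 6 gives $\sum_jg_jr_j=0$, and $\sum_{j\ne z}g_j\le Kg_z$. So some $j$ in the circuit has $r_j\le-t$. For this $j$,
$$
\frac{p_z}{N\kappa}\le g_j\le p_j\le\bar q_j\le\ell'(-t).
$$
Therefore $\mu_z\bar q_z^2=p_z\,\ell'(Kt)\le N\kappa\,\ell'(-t)\,\ell'(Kt)$. By part 3, this is bounded independently of $\mu$. ∎
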